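# When Can Fake Features Beat Tuned Ridge Regression with High Probability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fake features are unrelated to the data, yet including them in a linear model can compensate for a ridge parameter that is too small. This paper determines the problem dimensions at which they can, with high probability, outperform every ridge estimate computed without them. We consider $n$ samples, $p_S$ underlying features and $p_F$ Gaussian fake features, with arbitrary training data. If $p_F<n<p_F+p_S$, we construct i.i.d. data on which the fake features win by an arbitrarily large factor, with probability arbitrarily close to one. For all other dimensions, they fail to win with probability at least $1/70$, and this bound approaches the optimal value $1/2$ far from that range. There, every high-probability error bound with fake features is inherited by tuned ridge regression without them. As $p_F-n\to\infty$, we also find the exact trade-off between the size of the gain and its probability.

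## I. Introduction

Irrelevant regressors are traditionally regarded as a source of variance that should be removed. Studies of *double descent* [1], [2] have shown that enlarging a model can instead lower its error, even when the added features are *fake*, that is, independent of the data. Hellkvist, Özçelikkale and Ahlén [3] gave a high-probability upper bound on the generalization error of ridge regression with fake features, for isotropic Gaussian data. In their simulations, fake features help when the ridge parameter is too small, but not when it is well chosen. They list general feature covariances as a direction for further work. We ask how far such high-probability guarantees can be improved: can they go below the error of the best ridge estimate without fake features?

Many low-variance fake features reproduce ridge regression in the limit [4], and asymptotic risk formulas indicate that tuning them approaches tuned ridge regression [5]. Expected errors for isotropic Gaussian data have been studied with fake features in [6], [7], and under optimal ridge tuning in [8]. Liao et al. [9] argue that noise features cause less bias than the corresponding ridge penalty, and report better forecasts than ridge regression on economic data.

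The principle that a random matrix acts approximately as a scalar ridge parameter is known for matrix sums [10], random features [11] and sketching [12]. High-probability bounds and tail estimates for ridge and ridgeless regression are given in [13], [14], under distributional assumptions on the features. These results do not determine how likely one estimate is to beat the other on a given data set, a criterion that goes back to Pitman [15].

**Contributions:** We show that Gaussian fake features can beat the entire ridge path with probability arbitrarily close to one if and only if $p_F<n<p_F+p_S$. Theorem 1 gives distribution-free lower bounds on the error outside this range, with examples that match them in order or in the limit. Theorem 2 gives the construction inside the range. Theorem 3 shows that any such construction needs ill-conditioned features. The main tool is an exact formula for the conditional law of the estimate, given a random ridge parameter that is matched to the fake features.

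## II. Problem Statement

### A. Data generation

The training data consist of an arbitrary feature matrix $A_S\in\mathbb R^{n\times p_S}$ and an arbitrary output vector $y\in\mathbb R^n$, where $n\ge2$ and $p_S\ge1$. The test sample $(y_*,a_{S*})$ has an arbitrary distribution with finite second moments.

After conditioning on $(A_S,y)$, this covers the system
$$y=A_Sx_S+A_Cx_C+v \tag{1}$$
of [3], where $A_C$ contains **missing features** and $v$ is noise. We call the case of independent standard Gaussian $A_S,A_C$ and white Gaussian noise the **isotropic model**.

### B. Misspecified model

The **fake features** $A_F\in\mathbb R^{n\times p_F}$, $p_F\ge1$, and their test values $a_{F*}$ have i.i.d. $\mathcal N(0,1)$ entries, independent of everything else. Let $\bar A=[A_F,A_S]$ and $\bar p=p_F+p_S$. For $\lambda\ge0$, the estimate is
$$\begin{bmatrix}\hat x_F\\ \hat x_S\end{bmatrix}=\bar A^T(\bar A\bar A^T+\lambda I)^+y. \tag{2}$$
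We compare it with the ridge estimates that use no fake features,
$$x_R(\alpha)=A_S^T(A_SA_S^T+\alpha I)^{-1}y,\qquad\alpha>0.$$

### C. Generalization error

Let $L(x)=\mathbb E[(y_*-a_{S*}^Tx)^2]$. The generalization errors of (2) and of **tuned ridge regression** are
$$J_y=L(\hat x_S)+\|\hat x_F\|^2,\qquad J_R=\inf_{\alpha>0}L(x_R(\alpha)).$$
For $0<\epsilon\le1$, the largest probability of a gain by more than a factor $1/\epsilon$ is
$$\Pi(\epsilon)=\sup\,\mathbb P(J_y<\epsilon J_R). \tag{3}$$
The probability is over $A_F$. The supremum is over $A_S$, $y$, $\lambda\ge0$ and the test distribution, with $n,p_S,p_F$ fixed.

**Remark 1** *(The comparison).* Both $\alpha$ and $\lambda$ may depend on $(A_S,y)$ and on the test distribution, but neither depends on $A_F$. Replacing $y_*$ by its best linear predictor shows that our bounds also hold for excess errors. We call the range
$$p_F<n<\bar p \tag{4}$$
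the *window*. In it, the model is overparameterized, but the fake features alone are too few to interpolate.

## III. Generalization Error Bounds

We start outside the window, and measure the distance to it by
$$m=\begin{cases}p_F-n+1,&\text{if }p_F\ge n,\\ n-\bar p,&\text{if }\bar p\le n.\end{cases}$$
With $\Phi$ the standard normal distribution function, let
$$\Gamma(\epsilon)=\sup_{t>0}\Big[\Phi\big((1+\sqrt\epsilon)t\big)-\Phi\big((1-\sqrt\epsilon)t\big)\Big]. \tag{5}$$

**Theorem 1.** *Suppose that $p_F\ge n$ or $\bar p\le n$. There are absolute constants $c,C>0$ such that the following hold for all $0<\epsilon\le1$.*

*(i) We have $1/2\le\Pi(1)\le69/70$. If $m\ge1$, then*
$$\Pi(1)\le\frac12+\frac{\sqrt{m+1}}{m+2}. \tag{6}$$

*(ii) If $m\ge2$, then $c\sqrt\epsilon\le\Pi(\epsilon)\le8\sqrt\epsilon$.*

*(iii) If $p_F\ge n$, then $|\Pi(\epsilon)-\Gamma(\epsilon)|\le C\sqrt{\log(m+1)/m}$.*

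Proof: See Appendix B.

Inside the window no such limit exists, even without distribution shift.

**Theorem 2.** *Suppose that $p_F<n<\bar p$. Then $\Pi(\epsilon)=1$ for all $0<\epsilon\le1$.*

*More precisely, there are systems of the form (1), indexed by $\beta\in(0,1)$, with i.i.d. training and test samples, Gaussian noise, and features from a mixture of two centered Gaussians, that have the following property. For every $\delta>0$, there is a $C_\delta$, depending only on $\delta$ and the dimensions, such that for all sufficiently small $\beta$,*
$$\mathbb P\Big(\sup_{0\le\lambda\le\beta^2}J_y\le C_\delta\ \text{ and }\ J_R\ge\frac1{C_\delta\beta^2}\Big)\ge1-\delta. \tag{7}$$
*Here the probability is over the training data and $A_F$.*

Proof: See Appendix C.

The next bound holds for all dimensions.

**Theorem 3.** *Let $s_{\max}$ and $s_{\min}$ be the largest and smallest nonzero singular values of $A_S\ne0$, and let $\kappa=(s_{\max}^2+\lambda)/(s_{\min}^2+\lambda)$. Then*
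$$\mathbb P(J_y\ge J_R)\ge\frac1{2+2\kappa}.$$

**Corollary 1.** *Let $(A_S,y)$ be random with any distribution, and suppose that $\mathbb P(J_y<b)\ge1-\delta$ for some number $b$. Outside the window,*
$$\mathbb P(J_R<b)\ge1-\frac{\delta}{1-\Pi(1)}\ge1-70\delta.$$
*In the isotropic model, for all dimensions, $\lambda>0$ and $t\ge0$,*
$$\mathbb P(J_R<b)\ge1-(2+2\kappa_t)\delta-2e^{-t^2/2},\qquad \kappa_t=\frac{(\sqrt n+\sqrt{p_S}+t)^2+\lambda}{(|\sqrt n-\sqrt{p_S}|-t)_+^2+\lambda}.$$

Proofs: See Appendix D.

These results have the following consequences.

1) Outside the window, no sharpening of the bound in [3], and no extension of it to other data distributions, can reach an error level that tuned ridge regression misses. The level $b$ transfers unchanged. Only the failure probability grows, by a factor that tends to $2$ as $m\to\infty$.

2) For $m\ge2$, we have $J_y\ge(\delta/8)^2J_R$ with probability at least $1-\delta$. The order $\delta^2$ cannot be improved.

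3) The transition takes a single feature. If $p_S\ge2$, then $n-1$ fake features can give any gain with near certainty, whereas $n$ fake features cannot give even a small gain with probability $0.98$.

**Remark 2.** In contrast to the limits and approximations in [4], [5], [10]–[12], Theorem 1 holds at every sample size and is uniform in the spectrum of $A_S$, the outputs and the test distribution. In contrast to [6]–[8], it concerns the realized error. Theorem 2 likewise concerns the realized error, and makes no claim about its mean.

## IV. Numerical Evaluation

We evaluate the closed-form expressions above. For $\epsilon<1$, the supremum in (5) is attained at $t^2=\frac1{2\sqrt\epsilon}\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}$. This gives the limiting trade-off as $p_F-n\to\infty$.

| Gain exceeding | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Largest probability $\Gamma$ | 0.50 | 0.34 | 0.15 | 0.048 |

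The simulations in [3] use $n=200$ and $p_S=100$, so their window is $100<p_F<200$. The benefit reported there for small $\lambda$ occurs at $p_F>10^3$. In that range, (6) gives $\Pi(1)<0.536$ for every data distribution. A guarantee with failure probability $\delta$ therefore transfers to tuned ridge regression with failure probability at most $2.16\,\delta$.

## V. Conclusions

Gaussian fake features can beat tuned ridge regression with near certainty exactly when $p_F<n<p_F+p_S$, and the gain is then unbounded. With many fake features, the best possible trade-off between gain and probability is the Gaussian curve (5).

We have not determined $\Pi(\epsilon)$ exactly for finite $m$, or its order in $\epsilon$ for $m\le1$. The construction in Theorem 2 uses rare large features, and the largest gain inside the window for isotropic test features remains open.

## Appendix

### A. Two lemmas

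In this subsection $\lambda>0$ and $y\ne0$. Write
$$F=A_F,\qquad D=A_SA_S^T+\lambda I,\qquad w=(D+FF^T)^{-1}y,$$
so that $\hat x_S=A_S^Tw$. For $\mu\ge0$, let $w_\mu=(D+\mu I)^{-1}y$ and $\phi(\mu)=y^Tw_\mu$.

The function $\phi$ decreases strictly to zero. Also $0<y^Tw<\phi(0)$ unless $F^TD^{-1}y=0$, which has probability zero. Hence there is almost surely a unique *matched parameter* $M>0$ with $\phi(M)=y^Tw$.

Fix $\mu>0$, and let $x_\mu=A_S^Tw_\mu=x_R(\lambda+\mu)$. The matrix
$$B=D-yy^T/\phi(\mu)$$
has the eigenvector $u_0=w_\mu/\|w_\mu\|$, with eigenvalue $-\mu$. Complete it to an orthonormal eigenbasis with vectors $u_1,\dots,u_{n-1}$. By interlacing, their eigenvalues satisfy $b_k\ge\lambda$. Put $y_k=u_k^Ty$, so that $y_0=\phi(\mu)/\|w_\mu\|>0$. Define the vector $\zeta$, and the matrix $T$ with columns $T_k$, by
$$\zeta_k=\sqrt{\mu/b_k}\;y_k/y_0,\qquad T_k=\|w_\mu\|\sqrt{\mu/b_k}\;A_S^Tu_k,\qquad 1\le k<n.$$

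Let $V\in\mathbb R^{(n-1)\times p_F}$ have rows $v_k^T$, let $K=V^TV$, and let $s$ be a unit vector in $\mathbb R^{p_F}$. Denote by $Q$ the law of $(V,s)$ with density proportional to
$$\exp\Big(-\frac12\sum_kb_k\|v_k\|^2\Big)\,\det(I+K)^{1/2}\,\exp\Big(-\frac\mu2s^TKs\Big) \tag{8}$$
with respect to Lebesgue measure times the uniform measure on the sphere. Finally, set
$$\eta=-V(I+K)^{-1/2}s,\qquad\xi=\zeta^T\eta.$$
Note that $\|\eta\|\le1$. Since $Q$ is invariant under sign changes of the rows of $V$, the law of $\eta$ is invariant under sign changes of its entries.

The proof of the first lemma expresses an exact distribution as a surface integral, a technique used for estimators in [16].

**Lemma 1.** *We have $\|\zeta\|<1$. If $y$ lies in the range of $A_S$, then $\|\zeta\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For almost every $\mu$ and all bounded measurable $\Psi$,*
$$\mathbb E[\Psi(\hat x_S)\mid M=\mu]=\frac{\mathbb E_Q\Big[(1+\xi)^2\,\Psi\Big(\dfrac{x_\mu+T\eta}{1+\xi}\Big)\Big]}{\mathbb E_Q[(1+\xi)^2]}. \tag{9}$$

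*Proof.* The eigendecomposition of $B$ and the Sherman–Morrison formula give
$$\frac{y_0^2}{\mu}\big(\|\zeta\|^2-1\big)=y^TB^{-1}y=-\frac{\phi(0)\phi(\mu)}{\phi(0)-\phi(\mu)}.$$
Let $d_1=u_0^TDu_0$ and $d_2=u_0^TD^{-1}u_0$. Since $y=\|w_\mu\|(D+\mu I)u_0$, we have $\phi(\mu)=\|w_\mu\|^2(d_1+\mu)$ and $\phi(0)=\|w_\mu\|^2(d_1+2\mu+\mu^2d_2)$. Substituting,
$$\|\zeta\|^2=\frac{\mu(d_1d_2-1)}{(d_1+\mu)(1+\mu d_2)}\le\frac{\sqrt{d_1d_2}-1}{\sqrt{d_1d_2}+1}<1,$$
because $(d_1+\mu)(1+\mu d_2)\ge\mu(1+\sqrt{d_1d_2})^2$. If $y$ lies in the range of $A_S$, so does $u_0$, and $D$ has condition number $\kappa$ on that subspace. The Kantorovich inequality $d_1d_2\le(\kappa+1)^2/(4\kappa)$ then gives the second claim.

To prove (9), use the coordinates $f=F^Tu_0$ and $v_k=F^Tu_k/\sqrt{b_k}$. For $z=u_0+\sum_kt_ku_k/\sqrt{b_k}$,
$$z^T(B+FF^T)z=-\mu+\|t\|^2+\|f+V^Tt\|^2.$$
The minimum over $t$ is attained at $t=-V(I+K)^{-1}f$ and equals $q-\mu$, where
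$$q=f^T(I+K)^{-1}f.$$
From now on, $z$ denotes the minimizer.

The matrix $B+FF^T$ is positive definite on $u_0^\perp$. It is therefore singular exactly when $q=\mu$, and its kernel is then spanned by $z$. On the other hand,
$$\det(B+FF^T)=\det(D+FF^T)\big(1-y^Tw/\phi(\mu)\big).$$
So it is singular exactly when $M=\mu$, and its kernel then contains $w$. Thus $\{M=\mu\}$ and $\{q=\mu\}$ are the same hypersurface $\mathcal H$.

Write $f=\sqrt q\,(I+K)^{1/2}s$ with $\|s\|=1$. On $\mathcal H$, we have $t=\sqrt\mu\,\eta$ and $y^Tz=y_0(1+\xi)$. Since $w$ is parallel to $z$ and $y^Tw=\phi(\mu)$,
$$w=\frac{\|w_\mu\|}{1+\xi}\,z,\qquad\hat x_S=\frac{x_\mu+T\eta}{1+\xi}. \tag{10}$$

The gradients with respect to $F$ are $\nabla(y^Tw)=-2ww^TF$ and, by the envelope theorem, $\nabla q=2zz^TF$. They do not vanish on $\mathcal H$, since $F^Tw=0$ would imply $y^Tw=\phi(0)$.

Let $p(F)$ be the Gaussian density of $F$, and $dS$ the surface measure on $\mathcal H$. By the coarea formula, for almost every $\mu$ the law of $F$ given $M=\mu$ is proportional to $p(F)\,dS/\|\nabla(y^Tw)\|$. By (10), this is proportional to
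$$(1+\xi)^2\,p(F)\,dS/\|\nabla q\|.$$
Here $dS/\|\nabla q\|$ is the volume element divided by $dq$. In the smooth coordinates $(q,V,s)$, the volume element is proportional to $q^{p_F/2-1}\det(I+K)^{1/2}\,dq\,dV\,ds$, and
$$\operatorname{tr}(FF^T)=q(1+s^TKs)+\sum_kb_k\|v_k\|^2.$$
Setting $q=\mu$ shows that $p(F)\,dS/\|\nabla q\|$ is proportional to (8). ∎

For an integer $m\ge1$, let $\theta$ be one coordinate of a uniform unit vector in $\mathbb R^{m+1}$. Its density is proportional to $(1-t^2)_+^{m/2-1}$, and $\mathbb E[\theta^2]=1/(m+1)$. Here $x_+^a$ means $x^a$ for $x>0$ and zero otherwise. Scale mixtures of this kernel are Williamson's multiply monotone functions of $t^2$ [17]. The next proof uses the idea of Post–Widder Laplace inversion.

**Lemma 2.** *Let $u\in\mathbb R^d$ have density proportional to $e^{-u^T\Omega u/2}(1-\|u\|^2)_+^{m/2-1}$, where $\Omega\succeq0$. If $\|\ell\|\le1$, then $\ell^Tu$ has the law of $R\theta$ for some $R\in[0,1]$ independent of $\theta$.*

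*Proof.* By rotating and scaling, we may take $\ell=e_1$. Write $u=(t,u')$ and, for $\tau>0$,
$$p_\tau(t)=\int e^{-u^T\Omega u/2}(\tau-\|u\|^2)_+^{m/2-1}du'.$$
Let $\Omega'$ be the block of $\Omega$ belonging to $u'$, and let $g$ be the off-diagonal column. For $\omega>0$, define
$$\psi(\omega)=\frac{\det(\Omega+\omega I)}{\det(\Omega'+\omega I)}=\omega+\Omega_{11}-g^T(\Omega'+\omega I)^{-1}g.$$
Integrating over $\tau$ and then $u'$, and then applying the gamma integral, we obtain
$$\begin{aligned}\int_0^\infty e^{-\omega\tau/2}p_\tau(t)\,d\tau&\propto\omega^{-m/2}\det(\Omega'+\omega I)^{-1/2}e^{-t^2\psi(\omega)/2}\\&\propto\int_0^\infty(r-t^2)_+^{m/2-1}G_r(\omega)\,dr,\end{aligned} \tag{11}$$
where the omitted factors depend only on $d$ and $m$, and
$$G_r(\omega)=\det(\Omega'+\omega I)^{-1/2}\big(\psi(\omega)/\omega\big)^{m/2}e^{-r\psi(\omega)/2}.$$

Let $a_i$ and $a_i'$ be the eigenvalues of $\Omega$ and $\Omega'$ in increasing order, and let $a_0'=0$. Then $0\le a_{i-1}'\le a_i$ by interlacing, and
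$$-2(\log G_r)'=\sum_{i=1}^{d-1}\frac1{\omega+a_i'}+m\sum_{i=1}^d\frac{a_i-a_{i-1}'}{(\omega+a_{i-1}')(\omega+a_i)}+r\big(1+g^T(\Omega'+\omega I)^{-2}g\big).$$
Each term is completely monotone, meaning that $(-1)^j$ times its $j$th derivative is nonnegative for all $j\ge0$. Applying the Leibniz rule inductively to $-G_r'=-(\log G_r)'G_r$ shows that $G_r$ is completely monotone too.

Differentiate (11) $j$ times in $\omega$ and set $\omega=2j$. It follows that $\int_0^\infty\tau^je^{-j\tau}p_\tau(t)\,d\tau$ is a nonnegative mixture of the functions $(r-t^2)_+^{m/2-1}$. After normalization, it is therefore the density of $R_j\theta$ for some $R_j\ge0$ independent of $\theta$.

As $j\to\infty$, the normalized weights $\tau^je^{-j\tau}$ concentrate at $\tau=1$. Rescaling $u$ by $\sqrt\tau$ shows that $p_\tau(t)\,dt$ is weakly continuous in $\tau$ and has mass $O(\tau^{(d+m)/2-1})$. Hence $R_j\theta$ converges in law to $\ell^Tu$. This forces $(R_j)$ to be tight, and any subsequential limit $R$ gives the representation. Finally, $R\le1$ because $|\ell^Tu|\le1$ and the support of $\theta$ is $[-1,1]$. ∎

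### B. Proof of Theorem 1

We prove the upper bounds for the larger event $\{L(\hat x_S)<\epsilon J_R\}$. It is empty if $y=0$ or $J_R=0$, so we exclude these cases. We may also assume $\lambda>0$. Indeed, $\hat x_S$ is continuous as $\lambda\downarrow0$ and the inequality is strict, so Fatou's lemma extends the bounds to $\lambda=0$. Write $r=\sqrt\epsilon$.

**1) Reduction to one linear functional.** Condition on $M=\mu$, and define the affine function
$$h(x)=\mathbb E\big[(y_*-a_{S*}^Tx)(y_*-a_{S*}^Tx_\mu)\big]\big/L(x_\mu).$$
Then $h(x_\mu)=1$, and the Cauchy–Schwarz inequality gives $h(x)^2\le L(x)/L(x_\mu)\le L(x)/J_R$. By (10), $\hat x_S-x_\mu=(T\eta-\xi x_\mu)/(1+\xi)$. Hence $h(\hat x_S)=1-Z/(1+\xi)$, where $Z$ is a linear function of $\eta$. The event $L(\hat x_S)<\epsilon J_R$ therefore implies
$$E=\{(1-r)(1+\xi)<Z<(1+r)(1+\xi)\}.$$

By sign invariance, $\mathbb E_Q[\xi]=0$ and
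$$\rho^2:=\mathbb E_Q[\xi^2]=\sum_k\zeta_k^2\,\mathbb E_Q[\eta_k^2]. \tag{12}$$
Lemma 1 gives
$$P_\mu:=\mathbb P\big(L(\hat x_S)<\epsilon J_R\mid M=\mu\big)\le\frac{\mathbb E_Q[(1+\xi)^2\mathbf 1_E]}{1+\rho^2}. \tag{13}$$
We have $E\subseteq\{Z>0\}$, and $(\xi,Z)$ has the same law as $(-\xi,-Z)$ under $Q$. So the numerator is at most $\frac12\mathbb E_Q[(1+|\xi|)^2]\le\frac12(1+\rho)^2$, and
$$P_\mu\le\frac12+\frac\rho{1+\rho^2}. \tag{14}$$
The right side is increasing for $\rho\in[0,1]$.

**2) The case $p_F\ge n$.** Almost surely, $K$ has rank $n-1$ and a kernel of dimension $m$. Let $u$ be the projection of $s$ onto the range of $K$. By (8), its density under $Q$ given $V$ is proportional to
$$e^{-\mu u^TKu/2}(1-\|u\|^2)_+^{m/2-1}.$$
Moreover $\eta=-V(I+K)^{-1/2}u$, and the matrix here has norm at most one.

Apply Lemma 2 and average over $V$. Every $\ell^T\eta$ then has the law of $R\theta$, with $0\le R\le\|\ell\|$ independent of $\theta$. In particular, $\rho^2\le1/(m+1)$. If $m\ge2$, then $\theta$ is symmetric and unimodal, and hence so is $Z-\xi$.

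**3) The case $\bar p<n$.** The space $\mathcal N=\ker A_S^T\cap y^\perp$ has dimension at least $\nu=p_F+m-1$, and this is the only property of the dimensions that we use. Since $B=\lambda I$ on $\mathcal N$, we can choose $u_1,\dots,u_\nu\in\mathcal N$. For $k\le\nu$, we then have $b_k=\lambda$, $\zeta_k=0$ and $T_k=0$. Thus $\xi$ and $Z$ involve only the $\eta_k$ with $k>\nu$.

Let $V_2$ contain the rows of $V$ with $k>\nu$. Under the Gaussian factor in (8), $W=\sum_{k\le\nu}v_kv_k^T$ has the Wishart density, proportional to $\det(W)^{m/2-1}e^{-\lambda\operatorname{tr}W/2}$. The other factors depend only on $(K,s)$. Substituting $W=K-V_2^TV_2$, the density of $V_2$ under $Q$ given $(K,s)$ is proportional to
$$\exp\Big(-\frac12\sum_{k>\nu}(b_k-\lambda)\|v_k\|^2\Big)\det(K-V_2^TV_2)^{m/2-1} \tag{15}$$
on the set $V_2^TV_2\prec K$.

Fix $k>\nu$ and condition also on the other rows of $V_2$. Let $K_k=K-\sum_{i>\nu,\,i\ne k}v_iv_i^T$. Then $u=K_k^{-1/2}v_k$ has the density in Lemma 2, with $\Omega=(b_k-\lambda)K_k$. Also $\eta_k=\ell^Tu$ with $\ell=-K_k^{1/2}(I+K)^{-1/2}s$, and $\|\ell\|\le1$ since $K_k\preceq K$. Hence $\mathbb E_Q[\eta_k^2]\le1/(m+1)$, and (12) gives $\rho^2\le1/(m+1)$.

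If $m\ge2$, then (15) is even and log-concave, because $K-V_2^TV_2$ is matrix concave in $V_2$ and $\log\det$ is concave and increasing. Given $(K,s)$, the variable $Z-\xi$ is linear in $V_2$. Linear images of log-concave laws are log-concave [18], so $Z-\xi$ is conditionally symmetric and unimodal. This property is preserved by averaging over $(K,s)$.

**4) Upper bounds in (i).** Inserting $\rho^2\le1/(m+1)$ into (14) proves (6). Its right side is at most $\frac12+\frac{\sqrt2}3<\frac{34}{35}$.

It remains to treat $\bar p=n$. Let $P_S$ be the orthogonal projector onto the range of $A_S$, and let $O=2P_S-I$. Since $ODO=D$ and $A_S^TO=A_S^T$, the estimate as a function of $(F,y)$ satisfies $\hat x_S(OF,y)=\hat x_S(F,Oy)$. Therefore
$$\hat x_S(F,P_Sy)=\tfrac12\hat x_S(F,y)+\tfrac12\hat x_S(OF,y).$$
The outputs $y$ and $P_Sy$ give the same $J_R$. As $L$ is convex and $OF$ has the law of $F$, for all dimensions we obtain
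$$\mathbb P\big(L(\hat x_S(F,y))\ge J_R\big)\ge\tfrac12\,\mathbb P\big(L(\hat x_S(F,P_Sy))\ge J_R\big). \tag{16}$$

If $P_Sy=0$, the probability on the right is one. Otherwise, for the output $P_Sy$ and $\bar p=n$, the space $\mathcal N=\ker A_S^T$ has dimension at least $p_F$. Step 3 then applies with $m=1$, so the right side of (16) is at least $1/70$.

**5) Upper bound in (ii).** We may assume $r<1/2$. Since $|\xi|<1$, the event $E$ implies $|Z-\xi-1|<2r$. As $Z-\xi$ is symmetric and unimodal,
$$Q(E)\le\frac{4r}{1+2r}\,Q(0<Z-\xi<1+2r)\le2r.$$
Together with $(1+\xi)^2\le4$ in (13), this gives $P_\mu\le8r$.

**6) Upper bound in (iii).** Since $(1+\xi)^2\le1+3|\xi|$, (13) gives $P_\mu\le Q(E)+3\rho$.

Let $\chi>0$ be independent of $(V,s)$, with $(m+1)\chi^2$ chi-squared with $m+1$ degrees of freedom. By Step 2, $\chi Z$ has the law of $R'N$, where $N\sim\mathcal N(0,1)$ and $R'\ge0$ are independent. Also, $|\xi|$ is stochastically dominated by $|\theta|$. The standard spherical and chi-squared tail bounds show that, for $\tau\le1/2$, we have $|\xi|\le\tau$ and $|\chi-1|\le\tau$ except with probability $4e^{-c_1m\tau^2}$. Here $c_1>0$ is an absolute constant.

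When these two inequalities hold, $E$ implies
$$(1-r)(1-\tau)^2<\chi Z<(1+r)(1+\tau)^2.$$
By (5), $\mathbb P(1-r<R'N<1+r)\le\Gamma(\epsilon)$. Moreover, $\mathbb P(a\le R'N\le b)\le\log(b/a)$ for $0<a<b$, since $t\Phi'(t)\le1$. Hence
$$Q(E)\le\Gamma(\epsilon)+2\log\frac{1+\tau}{1-\tau}+4e^{-c_1m\tau^2}.$$
Taking $\tau^2=\log(m+1)/(c_1m)$ proves the bound. If this $\tau$ exceeds $1/2$, the bound holds trivially for a large enough $C$.

**7) Lower bounds.** Let $A_S$ have a single nonzero entry $(A_S)_{11}=1$, and let $y=e_2$. Then $x_R(\alpha)=0$ for all $\alpha$. Take the deterministic test sample $y_*=t>0$, $a_{S*}=-\lambda^2e_1/\sqrt{p_F}$, so that $J_R=t^2$.

Let $f_1^T,f_2^T$ be the first two rows of $A_F$. As $\lambda\to\infty$, expanding the inverse in (2) gives $\hat x_F\to0$ and $\lambda^2e_1^T\hat x_S\to-f_1^Tf_2$. Thus $J_y\to(t-X)^2$ with $X=f_1^Tf_2/\sqrt{p_F}$, and by Fatou's lemma,
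$$\Pi(\epsilon)\ge\sup_{t>0}\mathbb P(|X-t|<rt).$$
Given $f_2$, we have $X\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=\|f_2\|^2/p_F$. The three lower bounds follow.

- For (i), take $r=1$ and $t\to\infty$, which gives $\Pi(1)\ge1/2$.
- For (ii), $\mathbb P(1/2\le\sigma\le2)$ is bounded away from zero uniformly in $p_F$, and hence so is the density of $X$ on $[0,2]$. Taking $t=1$ gives $\Pi(\epsilon)\ge cr$.
- For (iii), the total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1)$ is at most a constant times $|\sigma^2-1|$. Since $\mathbb E|\sigma^2-1|\le\sqrt{2/p_F}$ and $p_F\ge m$, we get $\Pi(\epsilon)\ge\Gamma(\epsilon)-C/\sqrt m$. ∎

### C. Proof of Theorem 2

**1) The distribution.** Let $j=n-p_F$. By (4), $j\ge1$ and $j+1\le\min(n,p_S)$. Take one missing feature and
$$x_S=e_j+e_{j+1},\qquad x_C=1,$$
with independent $\mathcal N(0,\beta^6)$ noise. With $g_1,\dots,g_{j+1}$ i.i.d. standard Gaussian, the features of a sample are drawn as follows.

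- With probability $1-\beta$, the sample is *regular*: $a_S=(g_1,\dots,g_j,\beta g_{j+1},0,\dots,0)^T$ and $a_C=0$.
- With probability $\beta$, we set $a_S=\beta^{-5/2}g_1(e_j-e_{j+1})$ and $a_C=\beta^{-5/2}g_1$.

Let $\Sigma\preceq I$ be the covariance of a regular $a_S$. Then
$$L(x)=\beta^{-4}\Delta(x)^2+(1-\beta)(x-x_S)^T\Sigma(x-x_S)+\beta^6, \tag{17}$$
where $\Delta(x)=1-x_j+x_{j+1}$. For a symmetric matrix $H$, the off-diagonal entries cancel in $\Delta(Hx_S)$, so
$$\Delta(Hx_S)=(1-H_{jj})+H_{j+1,j+1}. \tag{18}$$

All training samples are regular with probability at least $1-n\beta$. Condition on this event, and delete the zero columns of $A_S$, which receive zero coefficients. Then $\Sigma=\operatorname{diag}(1,\dots,1,\beta^2)$, $A_S=G\Sigma^{1/2}$ and $y=A_Sx_S+\beta^3\tilde v$, where $G\in\mathbb R^{n\times(j+1)}$ and $\tilde v$ are standard Gaussian. We use the same $(G,\tilde v,A_F)$ for all $\beta$. The constants in $O(\cdot)$ below depend only on this triple and are almost surely finite.

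**2) With fake features.** Write $\bar A=[G_0,\beta g]$, where $G_0$ is an $n\times n$ standard Gaussian matrix. Let $s_0>0$ be its smallest singular value. The nonzero singular values of $\bar A$ are at least $s_0$, and its kernel is spanned by the unit vector
$$z\propto\begin{bmatrix}-\beta G_0^{-1}g\\1\end{bmatrix}.$$
Hence $\bar H=\bar A^T(\bar A\bar A^T+\lambda I)^{-1}\bar A$ satisfies
$$zz^T\preceq I-\bar H\preceq zz^T+(\lambda/s_0^2)I.$$

Let $H$ be the block of $\bar H$ belonging to $A_S$. For $0\le\lambda\le\beta^2$, the last display shows that both $1-H_{jj}$ and $H_{j+1,j+1}$ are $O(\beta^2)$. The noise changes the estimate by at most $\beta^3\|\tilde v\|/s_0$ in norm. By (18), $\Delta(\hat x_S)=O(\beta^2)$. The whole estimate has norm $O(1)$, so (17) gives
$$\sup_{0\le\lambda\le\beta^2}J_y=O(1). \tag{19}$$

**3) Without fake features.** Let $s_+\ge s_->0$ be the extreme singular values of $G$, so that $s_-^2\Sigma\preceq A_S^TA_S\preceq s_+^2\Sigma$. The noiseless part of $x_R(\alpha)$ is $Hx_S$, where now $H=I-\alpha(A_S^TA_S+\alpha I)^{-1}$. Since matrix inversion reverses the order,
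$$1-H_{jj}\ge\frac\alpha{s_+^2+\alpha},\qquad H_{j+1,j+1}\ge\frac{\beta^2s_-^2}{\beta^2s_-^2+\alpha}.$$
The first bound is at least $\beta s_-/(2s_+)$ when $\alpha\ge\beta s_-s_+$, and the second is at least this large otherwise. The noise changes $x_R(\alpha)$ by at most $\beta^2\|\tilde v\|/s_-$ in norm. Thus, uniformly in $\alpha$,
$$\Delta(x_R(\alpha))\ge\frac{\beta s_-}{2s_+}-O(\beta^2),$$
and (17) gives
$$\liminf_{\beta\to0}\beta^2J_R\ge\frac{s_-^2}{4s_+^2}>0. \tag{20}$$

Both (19) and (20) hold almost surely, and the probability of the conditioning event tends to one. This proves (7).

For small $\beta$, the event in (7) implies $J_y<\epsilon J_R$ at $\lambda=\beta^2$. By averaging, some fixed $(A_S,y)$ gives this inequality probability at least $1-\delta$ over $A_F$. Since $\delta$ is arbitrary, $\Pi(\epsilon)=1$. ∎

### D. Proofs of Theorem 3 and Corollary 1

As in Appendix B, we may take $\lambda>0$, since $\kappa$ is continuous at $\lambda=0$. If $y\ne0$ lies in the range of $A_S$, then Lemma 1 gives $\rho\le\|\zeta\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Inserting this into (14) yields
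$$\mathbb P\big(L(\hat x_S)<J_R\big)\le\frac\kappa{1+\kappa},$$
which also holds trivially for $y=0$. For general $y$, apply this bound to $P_Sy$ and use (16). This proves Theorem 3.

For the corollary, note that
$$\delta\ge\mathbb P(J_y\ge b)\ge\mathbb E\big[\mathbf 1_{\{J_R\ge b\}}\,\mathbb P(J_y\ge J_R\mid A_S,y)\big].$$
The inner probability is at least $1-\Pi(1)$, and Theorem 1 gives the first claim.

In the isotropic model, the $\min(n,p_S)$ singular values of $A_S$ lie between $|\sqrt n-\sqrt{p_S}|-t$ and $\sqrt n+\sqrt{p_S}+t$ with probability at least $1-2e^{-t^2/2}$ [19, eq. (2.3)]. On this event $\kappa\le\kappa_t$, and Theorem 3 gives the second claim. ∎
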